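# On the Convergence of Portfolio Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) is often run with a *portfolio* of $K$ acquisition functions. The standard portfolio method, GP-Hedge, selects among them by exponential weights. Whether it is no-regret when the portfolio contains GP-UCB was left open in 2011. This paper shows that it is not, and determines when it is.

With the usual horizon-free learning rates, a portfolio of UCB and other classical acquisition functions is almost surely no-regret if and only if none of its members is exploitative. With a learning rate tuned to the horizon $T$, there is a threshold at $\widetilde\Theta(1/\sqrt{KT\gamma_T})$, where $\gamma_T$ is the maximum information gain. Above it the regret can be linear. The best worst-case regret over all learning rates is $\widetilde\Theta(\sqrt{KT\gamma_T})$. We also give a modification with anytime expected regret $\widetilde{\mathcal O}(\sqrt{T\gamma_T})$, which need not be told which member is reliable.

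## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive function by fitting a *Gaussian process* (GP) and evaluating the maximizer of an *acquisition function*. The classical choices are *probability of improvement* (PI), *expected improvement* (EI) and the *upper confidence bound* (UCB). None is best on every problem, so Hoffman et al. (2011) proposed GP-Hedge. Several acquisition functions each nominate a point, and Hedge draws one nominee, using posterior means as gains. GP-Hedge is the default strategy of `gp_minimize` in scikit-optimize.

GP-UCB is no-regret on its own (Srinivas et al., 2010). For a portfolio containing it, Hoffman et al. bounded the regret by

$$\mathcal O\big(\sqrt{T\beta_T\gamma_T}\big)+\sum_{t=1}^T\beta_t\sigma_{t-1}(x_t^{\rm UCB})+\mathcal O(\sqrt T).$$

The middle term involves points that GP-UCB nominated but that may never have been evaluated. They expected its summands to decrease, and noted that their bound does not establish convergence. Recent work still has only a guarantee on the selection among acquisition functions (Sheikh, 2026). Does including a no-regret member make the portfolio no-regret?

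The answer is no. **Firstly**, we classify the classical portfolios under horizon-free learning rates. One exploitative member causes linear regret with positive probability, even next to GP-UCB. Without such a member, the portfolio is almost surely no-regret (Sec. 4.1). **Secondly**, for horizon-dependent learning rates we prove what are, to our knowledge, the first sublinear regret bounds for GP-Hedge. We match the worst-case bound up to logarithmic factors, and show that the learning rate in the original analysis can give linear regret (Sec. 4.2). **Lastly**, we change the gains so that the portfolio inherits a guarantee from any reliable member, at a cost logarithmic in $K$ (Sec. 5).

## 2 Background and Problem Formulation

**Bayesian Optimization.** The objective $f$ is drawn from a GP with continuous paths on a compact metric space $\mathcal D$, with kernel $k$ satisfying $k(x,x)\le1$. After $n_0\ge0$ initial evaluations, round $t$ reveals $y_t=f(x_t)+\epsilon_t$. The noise terms are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

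Let $\mathcal F_t$ be the history after round $t$, and let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation. Write $\bar\sigma_t=\max_x\sigma_t(x)$, and let $\mu_t^+$ be the maximum of $\mu_t$ over the points evaluated so far. With $f^*=\max f$, the regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$. *No regret* means $R_T/T\to0$.

Let $\gamma_n$ be the maximum information gain from $n$ observations. By submodularity, $\gamma_n/n$ is non-increasing. With $C_1=2(1+\sigma^2)$, every set $S$ of rounds satisfies

$$\sum_{t\in S}\ln\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\le2\gamma_{|S|},\qquad \sum_{t\in S}\sigma^2_{t-1}(x_t)\le C_1\gamma_{|S|}.\tag{1}$$

The first bound follows from Lemma 5.3 of Srinivas et al. (2010), since deleting observations only increases variances. The second follows from $\ln(1+u)\ge u/(1+u)$.

**The Standard Model.** Here $\mathcal D=[0,1]^d$, the prior mean is zero, and there are $n_0\ge1$ independent uniform initial points. The kernel is $k(x,x')=\kappa(\|x-x'\|)$ with $\kappa(0)=1$. It is squared exponential (SE) or Matérn with $\nu>1$, with any length scale. In this model $\gamma_n=\mathcal O(n^{1-\alpha})$ for some $\alpha>0$ (Srinivas et al., 2010, Theorem 5).

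**Acquisition Functions.** Let $\tau(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. For $\xi\ge0$, let $z_\xi(x)=(\mu_{t-1}(x)-\mu^+_{t-1}-\xi)/\sigma_{t-1}(x)$. The *classical* acquisition functions maximize the following indices:

- PI($\xi$) maximizes $z_\xi(x)$.
- EI($\xi$) maximizes $\sigma_{t-1}(x)\tau(z_\xi(x))$.
- UCB maximizes $\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)$, where $\beta_t\ge0$ is non-decreasing and at most polylogarithmic in $t$. The case $\beta_t\equiv0$ is *greedy*.

We call PI(0) and UCB with bounded $\beta_t$ *exploitative*, and the other classical functions *explorative*.

Let $U_t$ be the maximum of the UCB index. By *GP-UCB* we mean UCB with $\beta_t\to\infty$ and

$$\mathbb P\big(f^*\le U_t+t^{-2}\ \text{ for all }t\big)\ge1-\delta.\tag{2}$$

On a finite domain, (2) holds with $\beta_t=2\ln(|\mathcal D|t^2\pi^2/6\delta)$. For SE and Matérn kernels with $\nu>2$, it holds with some $\beta_t=\mathcal O(\ln(t/\delta))$ (Srinivas et al., 2010, Lemmas 5.1 and 5.7). These lemmas do not depend on how the queries are chosen.

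## 3 Portfolio Bayesian Optimization

A *member* is any rule that nominates an $\mathcal F_{t-1}$-measurable point $x^j_t$. Its random seed for round $t$, if any, is included in $\mathcal F_{t-1}$. A portfolio has $K\ge2$ members.

> **Algorithm 1: GP-Hedge** (Hoffman et al., 2011). Set $g_0^j=0$. For $t=1,2,\dots$:
> 1. Collect the nominees $x_t^1,\dots,x_t^K$.
> 2. Draw $J_t$ from $p_t(j)\propto\exp(\eta_tg^j_{t-1})$.
> 3. Evaluate $x_t=x_t^{J_t}$ and update the posterior.
> 4. Set $g_t^j=g_{t-1}^j+r_t^j$ for every $j$.

The original algorithm uses $r^j_t=\mu_t(x_t^j)$, and its analysis uses $r_t^j=\mu_{t-1}(x_t^j)$. All our results on GP-Hedge hold under both conventions.

The learning rates in use are a fixed constant, $\eta_t=\sqrt{8\ln K/t}$, and the horizon-dependent $\eta=\sqrt{8\ln K/T}$. The first two satisfy

$$\eta_t>0\text{ is non-increasing},\qquad t\eta_t/\ln t\to\infty.\tag{3}$$

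We call $\ell_t^j=\max_x\mu_{t-1}(x)-\mu_{t-1}(x_t^j)$ the *deficit* of member $j$. An exploratory nominee has a positive deficit. If it is not evaluated, it stays uncertain, so its member nominates it again and loses more weight. Our analysis determines when this feedback stops exploration permanently.

## 4 Theoretical Analysis

### 4.1 Horizon-Free Learning Rates

The proofs for this subsection are in Appendix A.

**Theorem 1 (classification).** *Consider the standard model, a portfolio of classical members, and learning rates satisfying (3).*

*(a) Suppose some member is exploitative. For every fixed continuous objective, with positive probability, GP-Hedge evaluates the origin in every round. Under the prior, there is $p_0>0$ such that*
$$\mathbb P(R_T\ge T\text{ for all }T)\ge p_0.$$

*(b) Suppose all members are explorative, and at least one is UCB or EI(0). Then $R_T/T\to0$ almost surely.*

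So a classical portfolio with a UCB member is almost surely no-regret exactly when it has no exploitative member. For example, {PI(0), EI(0), GP-UCB} has linear expected regret. The same $p_0$ works for all GP-UCB parameters with $\beta_t\ge\ln t$, so decreasing $\delta$ does not remove the failure.

The probability $p_0$ given by our proof can be very small. On a domain with many unrelated points, however, failure is the typical outcome.

**Proposition 1.** *Let $f(1),\dots,f(N)$ be independent standard normals, with $n_0=0$. Take the portfolio of greedy and GP-UCB with $\beta_t\ge\ln N$, breaking ties toward the smallest point. For any fixed learning rates satisfying (3),*
$$\lim_{N\to\infty}\mathbb P\big(R_T\ge T\sqrt{\ln N}\text{ for all }T\big)=1.$$

Learning rates too small to satisfy (3) do not give a polynomial rate either.

**Corollary 1.** *In the standard model, for every positive non-increasing sequence $(\eta_t)$, there is a two-member portfolio containing GP-UCB such that $\mathbb ER_T$ is not $\mathcal O(T^a)$ for any $a<1$.*

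### 4.2 Horizon-Dependent Learning Rates

We return to general priors, fix $T\ge2$, and let $\eta_t\equiv\eta$ depend on $T$. Define

$$\Lambda=2\ln\frac{2KT^2}{\delta},\qquad B=\mathbb E\|f\|_\infty+\sqrt\Lambda,\qquad b=\max\{\beta_T,B^2\},$$
$$V_n=41K(C_1\gamma_n+\Lambda),\qquad W_n=\sqrt{nbV_n}.$$

A member *respects the incumbent* if $\mu_{t-1}(x_t^j)\ge\mu^+_{t-1}$ for all $t\ge2$. Greedy does so, and PI(0) does so whenever the prior variances are positive.

**Theorem 2 (upper bound; proof in Appendix B).** *Let member 1 be GP-UCB, and let $1\le n\le T$ satisfy $\eta W_n\le1$. Suppose that $n=T$ or that some member respects the incumbent. The remaining members are arbitrary. With probability at least $1-6\delta$,*
$$R_T\le\frac{\ln K}{\eta}+C\,\frac{TW_n}{n},$$
*where $C$ is an absolute constant.*

For logarithmic $b$, there are two main consequences.

- With $\eta=1/W_T$, every portfolio containing GP-UCB has $R_T=\widetilde{\mathcal O}(\sqrt{KT\gamma_T})$.
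- With $\eta=\sqrt{8\ln K/T}$ and a member that respects the incumbent, take the largest admissible $n$. This gives $\widetilde{\mathcal O}(K\sqrt T)$ for the SE kernel and $o(T)$ for Matérn kernels.

Thus, under the SE prior, {PI(0), EI(0), GP-UCB} has regret $\widetilde{\mathcal O}(\sqrt T)$ with high probability at the rate $\sqrt{8\ln K/T}$. At the rate $\sqrt{8\ln K/t}$, it has linear regret with probability at least $p_0$.

For general portfolios, both the restriction on $\eta$ and the factor $\sqrt K$ are necessary.

**Theorem 3 (lower bounds; proof in Appendix C).** *Let $\sigma=1$ and fix $\delta\in(0,1)$.*

*(a) Let $T$ be a sufficiently large multiple of 4. Let $K\ge2$ and $N\ge1$ satisfy $KN\le T/\ln^4T$, and put*
$$\eta_\star=16\sqrt{\frac{\ln T}{KNT}}.$$
*There is a prior on a finite domain with $\gamma_T\le N\ln K+\ln T$ and $b=\mathcal O(\ln T)$ for which the following holds. For every $\eta>0$, some $K$-member portfolio containing GP-UCB satisfies, with probability at least $1/2$,*
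$$R_T\ge\begin{cases}T/4&\text{if }\eta\ge\eta_\star,\\ \frac1{128}\sqrt{KNT/\ln T}&\text{if }\eta<\eta_\star.\end{cases}$$

*(b) There are a fixed prior with $\gamma_T=\mathcal O(\ln^2T)$ and a fixed two-member portfolio containing GP-UCB with $\beta_t=\mathcal O(\ln t)$ for which the following holds. For infinitely many $T$, the rate $\eta=\sqrt{8\ln2/T}$ gives $\mathbb P(R_T\ge T/4)\ge1/2$.*

These constructions use nonzero prior means, and their other members follow predetermined sequences of points. By Theorem 2, the portfolio in (b) could not contain a member that respects the incumbent.

### 4.3 Practical Implications

The portfolios in the experiments of Hoffman et al. use $\xi>0$ and growing $\beta_t$. Theorem 1(b) proves that they are no-regret in the standard model. The default portfolio of scikit-optimize has a confidence-bound member with the constant coefficient $1.96$, which falls under Theorem 1(a). This statement concerns the choice of portfolio. The library also refits hyperparameters and defines the incumbent differently, and we do not model these features.

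Even with optimal tuning, the worst-case regret of GP-Hedge grows like $\sqrt K$. The logarithmic dependence on $K$ in the guarantee for Hedge does not carry over to optimization regret.

## 5 Hedging with a Variance Credit

We make two changes to GP-Hedge. Each nominee is credited for its posterior variance, and the current round is credited before the draw:

$$p_t(j)\propto\exp\Big(\eta_t\sum_{s=1}^{t}\big[\mu_{s-1}(x_s^j)+\lambda_s\sigma^2_{s-1}(x_s^j)\big]\Big).\tag{4}$$

All quantities in (4) are known before $x_t$ is chosen.

**Theorem 4 (proof in Appendix D).** *Let $\eta_t>0$ be non-increasing and $\lambda_t>0$ non-decreasing. For every portfolio, every $T$ and every $j$, rule (4) satisfies*
$$\mathbb ER_T\le\sum_{t=1}^T\mathbb E\big[f^*-f(x_t^j)-\lambda_t\sigma^2_{t-1}(x_t^j)\big]+C_1\lambda_T\gamma_T+\frac{\ln K}{\eta_T}.$$
*Suppose that some member satisfies, for a non-decreasing sequence $\Gamma_t>0$,*
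$$\mathbb E[f^*-f(x_t^j)]\le\sqrt{\Gamma_t\,\mathbb E\sigma^2_{t-1}(x_t^j)}+t^{-2}.\tag{5}$$
*Then $\lambda_t=\sqrt{t/\gamma_t}$ gives*
$$\mathbb ER_T\le(\Gamma_T/2+C_1)\sqrt{T\gamma_T}+\ln K/\eta_T+2.$$
*With $\lambda_t=\sqrt{t\Gamma_t/\gamma_t}$, the first term becomes $(1/2+C_1)\sqrt{T\Gamma_T\gamma_T}$.*

Suitably tuned UCB satisfies (5) with logarithmic $\Gamma_t$, on finite domains and in the standard model. So does Thompson sampling on finite domains. The rule need not know which member satisfies (5), and it may use the same horizon-free learning rates for which GP-Hedge fails.

## 6 Related Works

Alternatives to GP-Hedge include the entropy search portfolio (Shahriari et al., 2014) and No-PASt-BO (Vasconcelos et al., 2019), which discounts and normalizes the gains. Their support is empirical. To our knowledge, the bound of Hoffman et al. (2011) is the only earlier bound on the optimization regret of GP-Hedge.

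The closest negative result is that of Cesa-Bianchi et al. (2017), who show that Boltzmann exploration over arms is suboptimal under monotone schedules. We follow their split into fast and slow schedules and their use of summable escape probabilities. Our setting also requires a trap that persists on a continuous domain, while the nominees change with a shared posterior.

Agarwal et al. (2017) identify starvation as the main obstacle to combining bandit algorithms, and Cutkosky et al. (2020) give a combiner for stochastic bandits. These works design new master algorithms and do not analyze Hedge with posterior-mean gains.

Several of our tools are known. Lemma 1(ii) uses EI inequalities in the style of Bull (2011) and Wang and de Freitas (2014). Lemma 2 is the standard mix-loss analysis (de Rooij et al., 2014). Bect et al. (2019) use uniform convergence of posterior means to prove consistency of sequential designs.

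Rule (4) also combines known ideas. The variance credit is a Lagrangian form of the information ratio (Russo and Van Roy, 2018), and crediting the current round is the be-the-leader argument (Kalai and Vempala, 2005). Dai et al. (2022) weight acquisition functions by entropic online learning on the terms of a regret bound. Their guarantee designates one trusted acquisition function and sends the total weight of the others to zero.

## 7 Conclusion

Including GP-UCB does not make GP-Hedge no-regret. We have classified the classical portfolios that converge under the usual horizon-free learning rates, and determined the worst-case regret under horizon-dependent rates up to logarithmic factors. A variance credit restores an anytime guarantee. Theorem 1(b) gives no rate, and all our results assume fixed hyperparameters and exact maximization of the acquisition functions.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
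- J. Bect, F. Bachoc, D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- N. Cesa-Bianchi, C. Gentile, G. Lugosi, G. Neu. Boltzmann exploration done right. *NeurIPS*, 2017.
- A. Cutkosky, A. Das, M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- Z. Dai, Y. Chen, H. Yu, B. K. H. Low, P. Jaillet. On provably robust meta-Bayesian optimization. *UAI*, 2022.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- M. Hoffman, E. Brochu, N. de Freitas. Portfolio allocation for Bayesian optimization. *UAI*, 2011.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
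- D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
- B. Shahriari, Z. Wang, M. Hoffman, A. Bouchard-Côté, N. de Freitas. An entropy search portfolio for Bayesian optimization. arXiv:1406.4625, 2014.
- H. M. Sheikh. Simple extensions of single-objective acquisition functions and hedge strategies for multi-objective Bayesian optimization. arXiv:2609.31940, 2026.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- T. Vasconcelos, D. de Souza, C. Mattos, J. Gomes. No-PASt-BO: Normalized portfolio allocation strategy for Bayesian optimization. arXiv:1908.00361, 2019.
- Z. Wang, N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

## Appendix A: Proof of Theorem 1

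We need one fact about variances and two lemmas. If all prior variances are at most 1, then after $n$ noisy observations, at every point,

$$\text{posterior variance}\ \ge\ \frac{\text{prior variance}}{1+n/\sigma^2}.\tag{6}$$

Indeed, for feature vectors $\varphi_i$ of norm at most 1, the operator $I+\sigma^{-2}\sum_{i\le n}\varphi_i\varphi_i^\top$ has norm at most $1+n/\sigma^2$.

**Lemma 1.** *In the standard model, abbreviate $\mu_{t-1},\mu^+_{t-1},\sigma_{t-1},\bar\sigma_{t-1}$ by $\mu,\mu^+,s,\bar s$. Suppose $\max\mu-\min\mu\le\omega$. Let $x$ be a member's nominee and $\ell$ its deficit.*

*(i) For UCB, $\ell\le\beta_t^{1/2}s(x)$. If $\beta_t>0$, then also $s(x)\ge\bar s-\omega\beta_t^{-1/2}$.*

*(ii) For EI(0),*
$$\ell\le\Big(1+\sqrt{\ln(1+(n_0+t)/\sigma^2)}\Big)s(x),\qquad s(x)+(\mu(x)-\mu^+)_+\ge\bar s\,\tau(-\omega/\bar s).$$

*(iii) For PI($\xi$) or EI($\xi$) with $\xi>0$, if $\mu(x)\le\mu^++\xi/2$, then $s(x)\ge\xi\bar s/(2\omega+2\xi)$.*

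*Proof.* Let $\hat x$ maximize $\mu$, and let $\bar x$ maximize $s$. Part (i) follows by comparing the index at $x$ with the indices at $\hat x$ and $\bar x$.

For (ii), recall that $\tau$ is positive and increasing, with $z_+\le\tau(z)\le z_++\phi(z)$. Comparison with $\bar x$ gives the second inequality. Put $a=\mu(\hat x)-\mu^+\ge0$ and $z=z_0(x)$. Comparison with $\hat x$ gives
$$\max\{a,\ s(\hat x)\phi(0)\}\le s(x)\big(z_++\phi(z)\big).$$
Hence $\ell=a-zs(x)\le s(x)(1+(-z)_+)$. If $z<0$, the same display gives $s(\hat x)\phi(0)\le\phi(z)$, so $z^2\le\ln(1/s(\hat x)^2)$. Now apply (6).

For (iii), we have $z_\xi(x)\ge z_\xi(\bar x)$. For PI this is the definition. For EI it follows from $s(x)\tau(z_\xi(x))\ge\bar s\,\tau(z_\xi(\bar x))$ and $s(x)\le\bar s$. Therefore $-\xi/(2s(x))\ge-(\omega+\xi)/\bar s$. ∎

Consequently, for every explorative member and all $\omega,s_0>0$, there are $c>0$ and $t_0$ with the following property. If $t\ge t_0$, $\max\mu-\min\mu\le\omega$ and $\bar s\ge s_0$, then

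$$s(x)+(\mu(x)-\mu^+)_+\ge c.\tag{7}$$

For UCB, we get $s(x)\ge s_0/2$ as soon as $\beta_t\ge(2\omega/s_0)^2$.

**Lemma 2.** *Let $\eta_t>0$ be non-increasing. Let $l_t\in\mathbb R^K$, $L_t=\sum_{s\le t}l_s$ and $L^*=\min_jL_T^j$. Let $p_t\propto e^{-\eta_tL_{t-1}}$, $p_t'\propto e^{-\eta_tL_t}$ and $H_T=\sum_{t\le T}\langle p_t,l_t\rangle$.*

*(i) If all losses lie in $[0,\omega]$, then*
$$L^*-\ln K/\eta_T\le H_T\le(1+\eta_1\omega)(L^*+\ln K/\eta_T).$$

*(ii) If also $\eta_t\equiv\eta$, then $H_T\le L^*+\ln K/\eta+\eta\omega^2T/8$.*

*(iii) For arbitrary real losses, $\sum_{t\le T}\langle p'_t,l_t\rangle\le L^*+\ln K/\eta_T$.*

*Proof.* Define
$$F_\eta(L)=-\eta^{-1}\ln\sum_je^{-\eta L^j},\qquad M_t=F_{\eta_t}(L_t)-F_{\eta_t}(L_{t-1}).$$
The derivative of $F_\eta(L)$ in $1/\eta$ is minus an entropy, so it lies in $[-\ln K,0]$. Also $F_{\eta_1}(0)=-\ln K/\eta_1$ and $L^*-\ln K/\eta_T\le F_{\eta_T}(L_T)\le L^*$. Telescoping gives $|\sum_tM_t-L^*|\le\ln K/\eta_T$.

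Concavity of $F_\eta$ gives $\langle p_t',l_t\rangle\le M_t\le\langle p_t,l_t\rangle$. For losses in $[0,\omega]$, Hoeffding's lemma gives $\langle p_t,l_t\rangle\le M_t+\eta_t\omega^2/8$. Finally, $1-e^{-u}\ge u/(1+u)$ gives
$$\eta_tM_t\ge1-\langle p_t,e^{-\eta_tl_t}\rangle\ge\frac{\eta_t\langle p_t,l_t\rangle}{1+\eta_1\omega}.$$
Summing over $t$ proves all three parts. ∎

### A.1 Proof of Part (a)

Fix a continuous $f$, and let $\mathbf 1$ be the corner opposite the origin. The kernel is positive and continuously differentiable. It satisfies $\kappa'<0$ on $(0,\infty)$ and $2(1-\kappa(r))\le L_k^2r^2$ for some $L_k$. The last inequality makes every posterior standard deviation $L_k$-Lipschitz.

Call a function $u$ *$c$-sharp* if $u(0)-u(x)\ge c\|x\|$ on $\mathcal D$. Adding a $c'$-Lipschitz function to it leaves it $(c-c')$-sharp.

The function $-k(\cdot,\mathbf 1)$ is $c$-sharp for some $c>0$. To see this, note that $\|\mathbf 1-x\|^2\le d-\|x\|$, so $\|\mathbf 1-x\|\le\sqrt d-\|x\|/(2\sqrt d)$. Also, $-\kappa'$ has a positive minimum on $[\sqrt d-\frac12,\sqrt d]$.

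**Step 1: the posterior mean stays sharp.** Let $Z$ be the initial design and $A>0$. Call a history *trapped* if:

- all initial observations lie in $[-A-1,-A+1]$;
- all $n\ge0$ later evaluations are at the origin;
- their running averages have absolute value at most $\|f\|_\infty+1$.

Let $\bar y$ be the current average, with $\bar y=0$ if $n=0$. Put $\theta=n/(n+\sigma^2)$ and $k_\theta(x,x')=k(x,x')-\theta k(x,0)k(0,x')$. Conditioning first on the evaluations at the origin gives

$$\mu_n(x)=\theta k(x,0)\bar y+k_\theta(x,Z)^\top\big(k_\theta(Z,Z)+\sigma^2I\big)^{-1}\big(y_Z-\theta k(Z,0)\bar y\big).$$

Thus $\mu_n=-Ah_{\theta,Z}+v$, where

$$h_{\theta,Z}(x)=k_\theta(x,Z)^\top\big(k_\theta(Z,Z)+\sigma^2I\big)^{-1}(1,\dots,1)^\top.$$

The remainder $v$ is bounded in $C^1$ norm uniformly over $A$, $Z$ and trapped histories.

Let $Z_\star$ be the design whose points all equal $\mathbf 1$, and put $\rho=n_0/(n_0+\sigma^2)$. Then $h_{\theta,Z_\star}$ is $k_\theta(\cdot,\mathbf 1)$ times a coefficient that is at least $\rho$. Moreover,

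$$k_\theta(x,\mathbf 1)-k_\theta(0,\mathbf 1)=k(x,\mathbf 1)-k(0,\mathbf 1)+\theta k(0,\mathbf 1)\big(1-k(x,0)\big),$$

and the last term is nonnegative. So there is $c_1>0$ such that $-h_{\theta,Z_\star}$ is $3c_1$-sharp for all $\theta\in[0,1]$.

The gradient $\nabla_xh$ is uniformly continuous in $(x,\theta,Z)$. Hence $-h_{\theta,Z}$ is $2c_1$-sharp for all $\theta$ and all $Z$ in a neighbourhood $\mathcal Z$ of $Z_\star$. For all large $A$ and every trapped history with $Z\in\mathcal Z$,

$$\mu_n\text{ is }c_1A\text{-sharp}.\tag{8}$$

**Step 2: exploitative members nominate the origin.** For bounded UCB, this follows from (8) once $c_1A>L_k\sup_t\beta_t^{1/2}$.

For PI(0) with $n\ge1$, we have $\mu_n^+=\mu_n(0)$. Its index is zero at the origin and negative elsewhere.

For PI(0) with $n=0$, let $(Z,A)\to(Z_\star,\infty)$. The index divided by $A$ converges in $C^1$, uniformly over the allowed observations, to $\psi(k(x,\mathbf 1))$, where

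$$\psi(u)=\frac{\rho(1-u)}{\sqrt{1-\rho u^2}},\qquad\psi'(u)=\frac{\rho(\rho u-1)}{(1-\rho u^2)^{3/2}}\le-\rho(1-\rho)\quad\text{on }[0,1].$$

This limit is sharp with a positive constant. After shrinking $\mathcal Z$ and increasing $A$, the origin is again the unique nominee.

**Step 3: explorative members eventually stay away from the origin.** Condition on $f(0)$ and apply (6) to the initial evaluations. On trapped histories this gives
$$\sigma_n^2(\mathbf 1)\ge s_0^2:=\frac{1-k(0,\mathbf 1)^2}{1+n_0/\sigma^2}>0.$$
The oscillation of $\mu_n$ is bounded by a constant depending on $A$, and $\mu_n\le\mu_n^+$ for $n\ge1$. By (7), every explorative nominee $x$ eventually has $\sigma_n(x)\ge c$.

On the other hand, $\sigma_n(x)\le\sigma/\sqrt n+L_k\|x\|$. So there is a deterministic $t_1$ such that, in all rounds $t\ge t_1$, these nominees satisfy $\|x\|\ge r:=c/(2L_k)$. For UCB we may take $r=s_0/(4L_k)$, which does not depend on $A$.

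**Step 4: the trap persists.** On a trapped history, every exploitative member has received the largest possible gain in every round. The probability of drawing an explorative member is therefore at most $1-1/K$. By (8) and Step 3, it is also at most
$$q_t=K\exp\big(-c_1Ar\,\eta_t(t-t_1)_+\big).$$
By (3), $\sum_tq_t<\infty$.

With positive probability, $Z\in\mathcal Z$ and the initial observations lie in the required interval. Independently, with positive probability, all running averages of the later noise lie in $[-1,1]$. This follows from the strong law and the full support of any finite initial segment.

Given these events, only exploitative members are ever drawn with probability at least
$$\prod_{t\ge1}\big(1-\min\{q_t,1-1/K\}\big)>0.$$
This proves the first assertion.

The prior gives positive probability to $f(\mathbf 1)-f(0)\ge1$, and integrating over this event proves the second. An unbounded UCB member enters the argument only through $t_1$, which can be chosen uniformly over all $\beta_t\ge\ln t$. ∎

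### A.2 Proof of Part (b)

All statements below hold almost surely, and constants may depend on the outcome.

**Step 1: the posterior is consistent.** Conditional expectations of an integrable random element of a separable Banach space converge almost surely in norm along a filtration. So $\mu_t=\mathbb E[f\mid\mathcal F_t]$ converges uniformly to some $\mu_\infty$. In particular, the oscillations of all $\mu_t$ are bounded by some $\omega$.

It follows that $\mu_t^+$ converges to the supremum of $\mu_\infty$ over all points ever evaluated. Hence
$$\big(\mu_{t-1}(x_t)-\mu^+_{t-1}\big)_+\to0.\tag{9}$$
By (1) and $\gamma_n=o(n)$, we also have $\sigma_{t-1}(x_t)\to0$. If $\bar\sigma_t$ stayed above some $s_0>0$, these two limits would contradict (7). So $\bar\sigma_t\downarrow0$.

Then $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$ for each $x$. By continuity, $\mu_\infty=f$.

**Step 2: reduction to the loss of Hedge.** The weights are those of Lemma 2, with losses $l_t^j=\ell_t^j$ or $l_t^j=\max\mu_t-\mu_t(x_t^j)$ according to the gain convention. In both cases $l_t^j\in[0,\omega]$ and $l_t^j-\ell_t^j\to0$.

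The martingale differences $\ell_t^{J_t}-\langle p_t,\ell_t\rangle$ have second moments at most $4\mathbb E\|f\|_\infty^2$. Step 1 and the martingale strong law give
$$R_T=\sum_{t\le T}\ell_t^{J_t}+o(T)=H_T+o(T).\tag{10}$$
Also $\mathbb P(p_t(J_t)<t^{-2})\le Kt^{-2}$. By the Borel–Cantelli lemma, there is a finite $t_2$ such that $p_t(J_t)\ge t^{-2}$ for all $t\ge t_2$.

**Step 3: some member has small loss.** Call UCB and EI(0) *type I*, and the other members *type II*. A round has the type of the member drawn.

By Lemma 1, type I members satisfy $\ell^j_t\le b_T\sigma_{t-1}(x_t^j)$ for $t\le T$, with $b_T$ polylogarithmic. By (1), the total deficit of the points evaluated in type I rounds is at most $b_T\sqrt{C_1T\gamma_T}=o(T)$.

Let $n=\lceil\sqrt T\rceil$. If fewer than $n$ of the first $T$ rounds have type II, then (10) gives $R_T=o(T)$. Otherwise let $w$ be the $n$-th such round.

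By (9) and Lemma 1(iii), all but a bounded number of type II rounds $t\le w$ satisfy $\sigma_{t-1}(x_t)\ge c\bar\sigma_w$. By (1), $\bar\sigma_w^2=\mathcal O(\gamma_n/n)$, so $b_T\bar\sigma_w\to0$. Thus every type I member incurs loss $o(T)$ during rounds $w+1,\dots,T$.

Let $u$ be the last type I round before $w$, and let $j=J_u$. If there is none, let $u=0$ and let $j$ be any type I member. Since $w-u\le n$, member $j$ loses $o(T)$ during rounds $u,\dots,w$.

If $u<t_2$, its earlier loss is bounded. Otherwise $p_u(j)\ge T^{-2}$, and the lower bound in Lemma 2(i) gives
$$L_{u-1}^j\le\min_iL^i_{u-1}+\frac{2\ln T}{\eta_T}\le H_{u-1}+\frac{\ln K+2\ln T}{\eta_T}=o(T).$$
The last step uses (3), (10), and the fact that fewer than $n$ type II rounds precede $u$.

Hence $L_T^j=o(T)$. The upper bound in Lemma 2(i) gives $H_T=o(T)$, and (10) completes the proof. ∎

### A.3 Proof of Proposition 1

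Consider an auxiliary run on the points $1,2,\dots$, each with its own noise sequence. Member 1 always nominates the first unevaluated point, and member 2 is greedy. The evaluated points always form an initial segment.

Call a point *good* if its posterior mean is at least 1 after every positive number of evaluations. These events are independent and have the same positive probability. So a good point exists almost surely.

Suppose infinitely many points are evaluated. Then a good point is evaluated at some time. From then on, greedy nominates only evaluated points, and $\mu_{t-1}(x^2_t)-\mu_{t-1}(x^1_t)\ge1$.

The cumulative gains under the two conventions differ by martingales whose increments have conditional variance at most 1. These martingales are $o(t)$, so $g_t^2-g_t^1\ge t/2$ eventually. By (3), $\sum_tp_t(1)<\infty$. The conditional Borel–Cantelli lemma shows that member 1 is drawn finitely often, which is a contradiction.

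Therefore the number $Q$ of evaluated points is almost surely finite, and so is $Y=\sup_{t,i}\mu_t(i)$. An evaluated point has standard deviation at most $s_1=\sigma/\sqrt{1+\sigma^2}<1$.

On the event $\{Q<N,\ Y<(1-s_1)\sqrt{\ln N}\}$, GP-UCB always prefers an unevaluated point. The true run on $N$ points then coincides with the auxiliary run. The probability of this event tends to 1. Finally, $\max_{i\le N}f(i)/\sqrt{2\ln N}\to1$ in probability, while $\max_{i\le Q}f(i)$ does not depend on $N$. ∎

### A.4 Proof of Corollary 1

Suppose $\liminf t\eta_t/\ln t>0$, and take greedy as the second member. In Appendix A.1, $r$ then does not depend on $A$. So $\sum_tq_t<\infty$ for large $A$, and $\mathbb ER_T=\Omega(T)$.

Otherwise, let the second member always nominate the origin. Since $\sup_t\|\mu_t\|_\infty$ is almost surely finite, there is $B_0$ such that the event
$$\{\sup_t\|\mu_t\|_\infty\le B_0,\ f^*-f(0)\ge1\}$$
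has probability $c>0$. On this event, $p_s(2)\ge\frac12e^{-2B_0s\eta_s}$ for all $s$.

For every $\varepsilon>0$, infinitely many $t$ satisfy $t\eta_t\le\varepsilon\ln t$. For such $t$, summing over $t<s\le2t$ gives $\mathbb ER_{2t}\ge\frac c2t^{1-4B_0\varepsilon}$. ∎

## Appendix B: Proof of Theorem 2

Write $v_t=\sigma^2_{t-1}(x_t^1)$, $\hat r_t^j=\mu_{t-1}(x_t^j)$ and $\zeta_t^j=r_t^j-\hat r_t^j$. Note that $e^{-\Lambda/2}=\delta/(2KT^2)$ and $b\ge\Lambda\ge1$.

**Lemma 3.** *Each of the following events has probability at least $1-\delta$.*

1. *$\|f\|_\infty\le B$ and $\|\mu_t\|_\infty\le B$ for all $t\le T$.*
2. *$|f(x_s)-\mu_{t-1}(x_s)|\le\sqrt\Lambda\,\sigma_{t-1}(x_s)$ for all $s\le t\le T$.*
3. *For all $j$ and $t\le T$, both $|\sum_{s\le t}\zeta_s^j|$ and $|\sum_{s\le t}\langle p_s,\zeta_s\rangle|$ are at most $\sqrt{2\gamma_t\Lambda}$.*
4. *If event 1 holds, then $\sum_{t\le T}(\langle p_t,\hat r_t\rangle-\hat r_t^{J_t})\le B\sqrt{T\Lambda}$.*
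5. *For all $t$,*
$$\sum_{s\le t}\mathbb E[X_s\mid\mathcal F_{s-1}]\le2\sum_{s\le t}X_s+\Lambda.$$
*This holds for $X_s=\mathbb 1\{J_s=1\}v_s$ and, for every $m\le n$, for $X_s=\mathbb 1\{J_s=1,\ m/2<s\le m,\ v_s\le4V_n/m\}$.*

*Proof.* For event 1, Gaussian concentration gives $\mathbb Ee^{\lambda(\|f\|_\infty-\mathbb E\|f\|_\infty)}\le e^{\lambda^2/2}$. The martingale $\mathbb E[\|f\|_\infty\mid\mathcal F_t]$ dominates $\|\mu_t\|_\infty$. Append $\|f\|_\infty$ as its last term, and apply Doob's inequality to its exponential.

Event 2 is a union bound over posterior Gaussian tails.

For event 3, the claim is trivial if $r_t=\hat r_t$. Otherwise condition on $\mathcal F_{s-1}$ and $J_s$. All $\zeta_s^j$ are multiples of one centered Gaussian innovation. By Cauchy–Schwarz, each of them, and each convex combination of them, has variance at most
$$\frac{\sigma^2_{s-1}(x_s)}{\sigma^2+\sigma^2_{s-1}(x_s)}\le\ln\big(1+\sigma^{-2}\sigma^2_{s-1}(x_s)\big).$$
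By (1), these variances sum to at most $2\gamma_t$. The exponential martingale inequality bounds each of the $(K+1)T$ failure probabilities by $2e^{-\Lambda/2}$.

Event 4 follows from the Azuma–Hoeffding inequality, with the sum stopped when $\|\mu_t\|_\infty>B$.

For event 5, $X_s\in[0,1]$ implies that $\exp\sum_{s\le t}(\frac12\mathbb E[X_s\mid\mathcal F_{s-1}]-X_s)$ is a supermartingale. Apply Ville's inequality to each of the at most $T+1$ sequences. ∎

From now on, assume these five events and the event in (2). Put $\varepsilon=W_n/n=\sqrt{bV_n/n}$.

**Step 1: GP-UCB keeps its weight for $n$ rounds.** We show by induction that, for $t\le n$,
$$p_t(1)\ge\frac{e^{-3}}K,\qquad\sum_{s\le t}v_s\le V_n.\tag{11}$$
Suppose (11) holds before round $t$. The definition of UCB gives $\hat r_s^j-\hat r_s^1\le\sqrt{bv_s}$. By Cauchy–Schwarz and event 3,
$$g^j_{t-1}-g^1_{t-1}\le\sqrt{nbV_n}+2\sqrt{2\gamma_n\Lambda}\le3W_n\le3/\eta.$$
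Hence $p_t(1)\ge e^{-3}/K$. Event 5 and (1) now give
$$\frac{e^{-3}}K\sum_{s\le t}v_s\le\sum_{s\le t}p_s(1)v_s\le2C_1\gamma_n+\Lambda.$$
Since $2e^3<41$, this proves (11).

**Step 2: some member has nearly optimal gains.** We find $j$ such that
$$\sum_{t\le T}(f^*-\hat r_t^j)\le32T\varepsilon.\tag{12}$$
If $n=T$, take $j=1$. By (2) and (11), the sum is at most $2+W_T$.

Otherwise let $j$ respect the incumbent. We claim that, for $1\le m\le n$ and $m<t\le T$,
$$f^*-\mu^+_{t-1}\le10\sqrt{bV_n/m}.\tag{13}$$
If $m\le4V_n$, this follows from $f^*-\mu_{t-1}^+\le2B\le2\sqrt b$.

If $m>4V_n$, then by (11) at least $m/4$ rounds $s\in(m/2,m]$ have $v_s\le4V_n/m$. Their probabilities $p_s(1)$ sum to at least $m/(4e^3K)>\Lambda$. By event 5, member 1 is drawn in one of these rounds $s$. Using event 2 twice and then (2),
$$\mu^+_{t-1}\ge\mu_{t-1}(x_s)\ge\mu_{s-1}(x_s)-2\sqrt{bv_s}\ge U_s-3\sqrt{bv_s}\ge f^*-\frac4{m^2}-6\sqrt{\frac{bV_n}m}.$$
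This proves (13). Apply it with $m=\min\{t-1,n\}$, and bound the first round by $2B$. The sum in (12) is then at most
$$2B+10\sqrt{bV_n}\,\big(2\sqrt n+T/\sqrt n\big)\le32T\varepsilon.$$

**Step 3: conclusion.** Apply Lemma 2(ii) to the losses $B-r_t^j\in[0,2B]$. With (12), (1) and events 2–4, we obtain
$$R_T\le32T\varepsilon+\frac{\ln K}\eta+\frac{\eta bT}2+2\sqrt{2\gamma_T\Lambda}+\sqrt{bT\Lambda}+\sqrt{C_1\Lambda T\gamma_T}.$$
We have $\eta b\le b/W_n\le\varepsilon$, $\Lambda\le\min\{b,V_n\}$ and $C_1\gamma_T/T\le V_n/n$. So each of the last four terms is at most $2T\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Proof of Part (a)

Put $s^2=KN/(10T)$ and $a=2s\sqrt{\ln T}$. The function values are independent, and the domain consists of:

- $N$ *near points*, each with prior $\mathcal N(-2a,s^2)$;
- one *decoy*, with prior $\mathcal N(-1,1/\beta_{T/4})$;
- one *bad point*, with known value $-1/2$;
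- enough *zero points*, with known value 0, to make $|\mathcal D|=T^{50}$.

Member 1 uses $\beta_t=2\ln(|\mathcal D|t^2\pi^2/6\delta)$. For $t\le T$, we have $100\ln T\le\beta_t=\mathcal O(\ln T)$. Since $\mathbb E\|f\|_\infty=\mathcal O(1)$, also $b=\mathcal O(\ln T)$. By concavity,
$$\gamma_T\le\tfrac N2\ln(1+K/10)+\tfrac12\ln(1+T)\le N\ln K+\ln T.$$

Let $\mathcal G$ be the event that, at all times, the posterior means of the near points lie in $[-3a,-a]$ and that of the decoy lies in $[-5/4,-3/4]$. Each posterior mean is a martingale closed by a Gaussian variable. Doob's inequality, applied to exponentials, gives
$$\mathbb P(\mathcal G^c)\le2NT^{-2}+2T^{-3}=o(1).$$

**The case $\eta\ge\eta_\star$.** Members $2,\dots,K$ nominate a zero point for $t\le T/2$, and the bad point afterwards. Call a round *clean* if, before it:

- no bound defining $\mathcal G$ has been violated;
- the decoy has not been evaluated;
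- member 1 has been drawn at most $10T/K$ times.

In a clean round, some near point has been evaluated at most $10T/(KN)=s^{-2}$ times. Its posterior variance is at least $s^2/2$, so its UCB index is at least $(5/\sqrt2-3)a>0$. Member 1 therefore nominates a near point or the decoy.

For $t\le T/4$, the decoy's index is at most 0, so it is not nominated. For $t>T/2$, its index is at least
$$\sqrt{1+4\ln2/\beta_{T/4}}-1\ge1/\beta_T.$$
Near points have index at most $s\sqrt{\beta_T}=\mathcal O(\ln^{-3/2}T)$. So for large $T$, member 1 nominates the decoy in every clean round after $T/2$.

For large $T$ we also have $a\le1/2$. Hence, in each round preceding a clean round $t$, member 1 gained at least $a$ less than every other member. This gives
$$p_t(1)\le\min\{1/K,\ e^{-\eta a(t-1)}\}.\tag{14}$$

By Markov's inequality, with probability at least $0.9$, member 1 is drawn in at most $10T/K$ clean rounds. Moreover, $\eta aT\ge(32/\sqrt{10})\ln T\ge10\ln T$. By (14), the probability that member 1 is drawn in any clean round after $T/4$ is at most $T^{-3/2}$.

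So with probability at least $0.9-o(1)$, all rounds are clean and member 1 is never drawn after $T/4$. The last $T/2$ rounds then evaluate the bad point. Since $f^*\ge0$, we get $R_T\ge T/4$.

**The case $\eta<\eta_\star$.** Members $2,\dots,K$ always nominate the bad point. While the bounds of $\mathcal G$ hold, member 1 gains at most $1/2$ more per round than they do. So $p_t(1)\le(1+e^{-1/2})^{-1}<2/3$ for $t\le1/\eta_\star$.

Note that $1/\eta_\star\le T$ and $1/\eta_\star\to\infty$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$, the bad point is evaluated at least $1/(4\eta_\star)$ times. Hence $R_T\ge1/(8\eta_\star)$, which is the stated bound. ∎

### C.2 Proof of Part (b)

Let $\beta_t=400\ln(t+1)$. Choose fourth powers of even integers $T_1<T_2<\cdots$, with $T_1$ large and $\ln T_{m+1}\ge T_m$.

**The prior.** Block $m$ consists of the near points and the decoy of Appendix C.1, with $T=T_m$, $K=2$, $N=\lceil24\ln T_m\rceil$ and the present $\beta_t$. Add three points with known values $0$, $-1/2$ and $-1$. Embed these points in $\mathbb R$ so that the near points converge to the first of the three and the decoys converge to the third. The domain is compact, and the paths are continuous by the Borel–Cantelli lemma.

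With probability $1-\mathcal O(1/T_1)$, the bounds of $\mathcal G$ hold for all blocks and $f^*=0$. Since $U_t\ge0$, (2) holds when $T_1$ is large.

By independence, $\gamma_T\le\frac12\sum_x\ln(1+Tk(x,x))$. The blocks with $T_m\le T^2$ contain $\mathcal O(\ln T)$ points in total. The next decoy contributes $\mathcal O(\ln T)$, and all remaining points together contribute $\mathcal O(1)$. So $\gamma_T=\mathcal O(\ln^2T)$.

**The second member.** It nominates the zero point up to round $T_1$. For each $m\ge2$, it proceeds as follows:

- in rounds $T_{m-1}<t\le T_m^{1/4}$, it cycles through the points of blocks $1,\dots,m-1$;
- in rounds $T_m^{1/4}<t\le T_m/2$, it nominates the zero point;
- in rounds $T_m/2<t\le T_m$, it nominates the bad point.

**The run.** Take $T=T_m$ with $m$ large. The choice of $N$ gives $\eta=\sqrt{8\ln2/T}\ge\eta_\star$.

While the bounds of $\mathcal G$ hold, all gains are bounded. Since $\eta T^{1/4}\to0$, we have $p_t(2)\ge1/3$ for $t\le T^{1/4}$. The earlier blocks contain $\mathcal O(\ln\ln T)$ points. So on $\mathcal G$, except with probability $o(1)$, each of them is evaluated at least $T^{1/5}$ times in this period. Afterwards, its index is at most
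$$-T_{m-1}^{-1/2}+\sqrt{\beta_T}\,T^{-1/10}<0.$$

The points of later blocks have negative indices throughout the run. The decoy of block $m$ is not nominated in the first $T^{1/4}$ rounds, and $\beta_t\ge100\ln T$ for $t>T^{1/4}$.

The analysis of clean rounds in Appendix C.1 therefore applies to all $t>T^{1/4}$. The limit of $10T/K$ draws is vacuous for $K=2$. The first $T^{1/4}$ rounds change the exponent in (14) by $o(1)$, so $p_t(1)\le2e^{-\eta a(t-1)}$ in clean rounds. It follows as before that $R_T\ge T/4$ with probability $1-\mathcal O(1/T_1)-o(1)$. ∎

## Appendix D: Proof of Theorem 4

Apply Lemma 2(iii) to the losses $l_t^j=-\mu_{t-1}(x_t^j)-\lambda_t\sigma^2_{t-1}(x_t^j)$, and take expectations. The nominees and the weights (4) are $\mathcal F_{t-1}$-measurable, so
$$\sum_{t\le T}\mathbb E\big[f(x_t)+\lambda_t\sigma^2_{t-1}(x_t)\big]\ge\sum_{t\le T}\mathbb E\big[f(x^j_t)+\lambda_t\sigma^2_{t-1}(x^j_t)\big]-\frac{\ln K}{\eta_T}.$$
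By (1), $\sum_t\lambda_t\sigma^2_{t-1}(x_t)\le C_1\lambda_T\gamma_T$. This gives the first bound.

Under (5), the inequality $\sqrt{\Gamma v}-\lambda v\le\Gamma/(4\lambda)$ bounds the $t$-th summand of the first bound by $\Gamma_t/(4\lambda_t)+t^{-2}$. Both choices of $\lambda_t$ are non-decreasing, because $\gamma_t/t$ is non-increasing. The remaining bounds follow from $\sum_{t\le T}\sqrt{\gamma_t/t}\le2\sqrt{T\gamma_T}$. ∎

**Verification of (5).** This argument follows Russo and Van Roy (2014). Choose nested finite sets $\mathcal D_t$, each with at least two points, such that $\mathbb E[f^*-\max_{\mathcal D_t}f]\le t^{-2}/2$. On a finite domain, take $\mathcal D_t=\mathcal D$. In the standard model, grids of size polynomial in $t$ suffice by Dudley's entropy bound.

Put $\Gamma_t=2\ln(|\mathcal D_t|t^2)$ and $u_t=\mu_{t-1}+\Gamma_t^{1/2}\sigma_{t-1}$. Then
$$\mathbb E\max_{x\in\mathcal D_t}\big(f(x)-u_t(x)\big)_+\le|\mathcal D_t|\,\phi(\Gamma_t^{1/2})\le t^{-2}/2.$$

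For UCB with $\beta_t=\Gamma_t$, it follows that $\mathbb Ef^*\le\mathbb Eu_t(x_t^j)+t^{-2}$. The same holds for Thompson sampling on a finite domain, because its nominee and the maximizer of $f$ have the same law given the observations. Finally,
$$\mathbb E[u_t(x_t^j)-f(x_t^j)]=\Gamma_t^{1/2}\,\mathbb E\sigma_{t-1}(x_t^j),$$
and Jensen's inequality gives (5).
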